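\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17cm,24.5cm},centering]{geometry}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Beta}{\mathcal{B}}
\newcommand\inner[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The proper conjugate priors of Dirichlet-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Andreoli determined when the conjugate prior of the Dirichlet distribution is proper. We give a necessary and sufficient condition, boundary cases included, for every exponential family built from powers of positive analytic semialgebraic functions. For the Dirichlet distribution itself, we determine the normalising constant up to a factor independent of the rate vector.
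\end{abstract}

\section{Basic definitions}
The conjugate prior of the Dirichlet distribution with $K\geq2$ parts has density proportional to $\Beta(x)^{-m}e^{-\inner{r}{x}}$ on $(0,\infty)^K$, where $\Beta(x)=\prod_k\Gamma(x_k)/\Gamma(\sum_kx_k)$. Andreoli~\cite[Theorem 1]{And} proved that it is proper if and only if
\begin{equation}\label{eq:andreoli}
r>0\qquad\text{and}\qquad m>-1\qquad\text{and}\qquad\Big(m\leq0\quad\text{or}\quad\sum_ke^{-r_k/m}<1\Big).
\end{equation}
For a general regular exponential family, Diaconis and Ylvisaker~\cite[Theorem 1]{DY} give a sufficient condition with $m>0$, and show that it is necessary when the parameter space is all of $\R^K$. Their theorem leaves out the negative shapes which occur in~\eqref{eq:andreoli}, and the proof in~\cite{And} rests on the expression of $\Beta$ by Gamma functions. The later work on this prior known to us concerns approximations, in closed form~\cite{Tho} or for large $m$~\cite[Appendix D]{ToT}. We settle the question for all $m,r$ in the following class, where no formula for the normaliser is assumed.

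\begin{definition}
Let $Y\subset\R^n$ be non-empty, open and connected. Let $w,f_1,\dots,f_K$ be positive analytic functions on $Y$ which are semialgebraic or, more generally, globally subanalytic. For $x\in\R^K$ put
\[
f^x\triangleq\prod_kf_k^{x_k},\qquad \eta_x\triangleq f^xw\dd y,\qquad L(x)\triangleq\eta_x(Y),\qquad\Theta\triangleq\{x\mid L(x)<\infty\}.
\]
If $\Theta\neq\emptyset$, the distributions $\eta_x/L(x)$, $x\in\Theta$, form a \emph{Dirichlet-type family}. Its conjugate prior with shape $m\in\R$ and rate $r\in\R^K$ is the measure $L(x)^{-m}e^{-\inner{r}{x}}\dd x$ on $\Theta$. This prior is \emph{proper} when its total mass $Z(m,r)$ is finite.
\end{definition}
An observation $y$ updates $(m,r)$ to $(m+1,r-\log f(y))$. The Dirichlet family is the case where $Y$ is the simplex, $f_k=y_k$ and $w=\prod_ky_k^{-1}$. Further examples are treated in Section~\ref{sec:examples}.

We write $A\lesssim A'$ if $A\leq cA'$ for a constant $c$, and $A\asymp A'$ if also $A'\lesssim A$. Constants may depend on the family and on $m$ and, when the parameter of the family is said to be bounded, on its bound.

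We use the rectilinearisation theorem in the form given by Cluckers and Miller~\cite[Theorem 1.5, without parameters]{CM}. \emph{Given finitely many non-negative globally subanalytic functions on $Y$ with null zero sets, there are finitely many analytic maps $\pi:U\times(0,1)^q\to Y$, each a diffeomorphism onto its image, with $0\leq q\leq n$ and $U\subset\R^{n-q}$ bounded and open, such that the following holds. The images partition $Y$ up to a null set. In the coordinates $(z,u)\in U\times(0,1)^q$, each of the given functions, and also $|\det D\pi|$, is $\asymp$ a monomial in $u$ with rational exponents.} We call these maps \emph{charts}, and omit from the notation the dependence of $U$, $q$ and the exponents on the chart. Studying integrals of powers in such coordinates is a classical idea~\cite{Ati}, brought to Bayesian statistics by Watanabe~\cite{Wat}.

Apply this to $w,f_1,\dots,f_K$. Each chart carries affine functions $\ell_1,\dots,\ell_q$ on $\R^K$, with rational coefficients, such that for bounded $x$
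\begin{equation}\label{eq:chart}
\pi^*\eta_x\asymp\prod_{i=1}^qu_i^{\ell_i(x)-1}\dd u\dd z.
\end{equation}
Hence $\Theta$ is the open rational polyhedron on which the $\ell_i$ of all the charts are positive, and for bounded $x\in\Theta$
\begin{equation}\label{eq:L}
L(x)\asymp\sum_{\text{charts}}\ \prod_i\ell_i(x)^{-1}.
\end{equation}
Let $C$ be the recession cone of $\bar\Theta$, on which the linear parts of all the $\ell_i$ are non-negative. For $v\in C$ the function $f^v$ is bounded in every chart, so we may define
\[
h(v)\triangleq\sup_Y\log f^v,\qquad\rho(v)\triangleq\inner{r}{v}+m\,h(v).
\]

The remaining definitions assume that $C$ contains no line. A \emph{face} is a non-empty face $E\neq\bar\Theta$ of $\bar\Theta$. Let $\kappa(E)$ be the maximum, over the charts, of the number of indices $i$ with $\ell_i|_E=0$. By~\eqref{eq:L}, $\kappa(E)$ is the order of the pole of $L$ along a segment of $\Theta$ ending in the relative interior of $E$. Since $1\leq\kappa(E)\leq n$,
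\[
\alpha\triangleq\min_E\frac{\codim E}{\kappa(E)}\ \in\ \Big[\frac1n,1\Big].
\]
Let $V$ contain one integer generator of each extreme ray of $C$, and put $G_v\triangleq1-e^{-h(v)}f^v\in[0,1)$ for $v\in V$. This function is globally subanalytic. It is not identically zero, since otherwise $C$ would contain $\R v$, so by analyticity its zero set is null. From now on we choose charts which are also adapted to the $G_v$:
\[
G_v\circ\pi\asymp\prod_iu_i^{M_{vi}},\qquad M_{vi}\geq0.
\]
Call a set $B\subset V$ \emph{critical} if it is linearly independent and $\rho$ vanishes on it. The empty set is critical. Finally let
\[
\beta\triangleq\max_{\text{charts}}\ \max_{B\text{ critical}}\ \max_i\ \frac{\sum_{v\in B}M_{vi}}{\inf_\Theta\ell_i},
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. This number is rational or infinite, and depends on $m,r$ only through the set of zeros of $\rho$ in $V$. It does not depend on the charts: by~\eqref{eq:chart}, $1/\beta$ is the supremum of the $t\geq0$ such that $\prod_{v\in B}G_v^{-t}$ is $\eta_x$-integrable for all $x\in\Theta$ and all critical $B$. Since $\inf G_v=0$, we have $\beta=0$ exactly when $\rho$ has no zero in $V$.

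\section{Study of convergence}
\begin{theorem}\label{thm:main}
Consider any Dirichlet-type family, and let $m\in\R$, $r\in\R^K$.
\begin{enumerate}
\item[(i)] If $m\geq0$, the prior is proper if and only if $\rho>0$ on $C\setminus\{0\}$.
\item[(ii)] If $m<0$, the prior is proper if and only if $C$ contains no line, $\rho\geq0$ on $V$, and
\[
-\alpha<m<-\beta\qquad\text{or}\qquad\big(-\alpha<m=-\beta\ \text{ and condition (R) holds}\big).
\]
\end{enumerate}
Condition (R) is the following. For every chart and every critical set $B$, none of the affine functions $\lambda_i\triangleq\ell_i+\frac1m\sum_{v\in B}M_{vi}$ is identically zero, and for every face $E$,
\begin{equation}\label{eq:rank}
|m|\,|I|+(1-|m|)\rank\,(M_{vi})_{v\in B,\,i\in I}<\codim E,\qquad\text{where }I\triangleq\{i\mid\lambda_i|_E=0\}.
\end{equation}
\end{theorem}
Part (i) is essentially the result of~\cite{DY}, and the new statement is (ii). When $\rho>0$ on $V$, it says that the exact threshold is $m>-\alpha$. Section~\ref{sec:examples} recovers~\eqref{eq:andreoli}. It also shows that three things absent from the Dirichlet case happen in classical families: $\alpha$ can be less than $1$, the prior can be proper when $\rho$ vanishes, and (R) can either hold or fail.

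The theorem combines Lemmas~\ref{lem:positive}, \ref{lem:obstruction} and~\ref{lem:final}. We call a function \emph{locally integrable} if it is integrable on every bounded measurable subset of $\Theta$, including those which reach the boundary.

\begin{lemma}\label{lem:poly}
Let $\lambda_1,\dots,\lambda_q$ be affine functions, positive on $\Theta$, and let $b_i>0$. Then $\prod_i\lambda_i^{-b_i}$ is locally integrable if and only if $\sum_{i:\,\lambda_i|_E=0}b_i<\codim E$ for every face $E$.
\end{lemma}
\begin{proof}
Let $P$ be the intersection of $\bar\Theta$ with a large cube. A simplex of the barycentric subdivision of $P$ has as vertices the barycentres of a flag $F_0\subset\dots\subset F_K=P$. Let $\theta_0,\dots,\theta_K$ be its barycentric coordinates and $\sigma_j=\sum_{k\geq j}\theta_k$. If $F_j$ is the first member of the flag on which $\lambda_i$ is not identically zero, then $\lambda_i\asymp\sigma_j$ on the simplex. Let $c_j$ be the sum of the $b_i$ over these $i$. The integral over the simplex is comparable to
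\[
\int_{0<\sigma_K<\dots<\sigma_1<1}\ \prod_{j=1}^K\sigma_j^{-c_j}\dd\sigma,
\]
which is finite if and only if $c_{j+1}+\dots+c_K<K-j$ for $0\leq j<K$. So the integral over $P$ is finite if and only if the stated inequality holds for all proper faces of $P$.

When the cube is large, each face $E$ of $\bar\Theta$ cuts out a face of $P$ of the same dimension, which gives necessity. Conversely, if some of the $\lambda_i$ vanish on a proper face $F$ of $P$, their common zero set in $\bar\Theta$ is a face $E\supset F$, and the inequality for $E$ implies that for $F$.
\end{proof}

\subsection{The case $0\leq m$}
Write $Z(m,r)=\int_\Theta e^{-\varphi}$ with $\varphi(x)=m\log L(x)+\inner rx$. By H\"older's inequality, $\log L$ is convex. For $p\in\Theta$ and $v\in C$, the number $L(p+tv)^{1/t}$ is the $L^t(\eta_p)$ norm of $f^v$, which tends to $\sup f^v$. Hence, for every real $m$,
\begin{equation}\label{eq:slope}
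\lim_{t\to\infty}\varphi(p+tv)/t=\rho(v).
\end{equation}
\begin{lemma}\label{lem:positive}
If $m\geq0$, then $Z(m,r)$ is finite if and only if $\rho>0$ on $C\setminus\{0\}$.
\end{lemma}
\begin{proof}
Here $\varphi$ is convex. If $\rho(v)\leq0$ for some $v\in C\setminus\{0\}$, then by~\eqref{eq:slope} $\varphi$ is non-increasing on every half-line of direction $v$ in $\Theta$, and $Z=\infty$ by Fubini's theorem.

Otherwise fix $p\in\Theta$. The convex set $\{\varphi\leq\varphi(p)+1\}$ is a neighbourhood of $p$. If it were unbounded, it would contain a half-line from $p$, whose direction would lie in $C$, contradicting~\eqref{eq:slope}. So it lies in an open ball of some radius $R$ about $p$. Convexity gives $\varphi(x)\geq\varphi(p)+\|x-p\|/R$ outside that ball, hence $Z<\infty$.
\end{proof}

\subsection{The case $m<0$: necessary conditions}
Whenever $m<0$ we write $a\triangleq-m$.
\begin{lemma}\label{lem:obstruction}
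If $m<0$ and $Z(m,r)$ is finite, then $C$ contains no line, $\rho\geq0$ on $V$, and $a<\alpha$. Moreover, when $C$ contains no line, $L^a$ is locally integrable if and only if $a<\alpha$.
\end{lemma}
\begin{proof}
The integrand $e^{-\varphi}$ is now positive and log-convex, so it is not integrable on a whole line. If $\rho(v)<0$, then by~\eqref{eq:slope} it tends to infinity on every half-line of direction $v$. Fubini's theorem gives the first two assertions. By~\eqref{eq:L} and Lemma~\ref{lem:poly}, $L^a$ is locally integrable if and only if $a\kappa(E)<\codim E$ for all faces $E$, that is, $a<\alpha$.
\end{proof}

\subsection{The case $-\alpha<m<0$ and $\rho\geq0$ on $V$}
Throughout this subsection the three conditions of Lemma~\ref{lem:obstruction} are assumed. In particular $0<a<1$, so $t\mapsto t^a$ is concave and subadditive. The difficulty is that the decay of $L(p+tv)$ in $t$ depends on $p$, and can deteriorate at the very points $p$ where $L$ has poles. We first separate $p$ from the unbounded directions. For $B\subset V$ and $p\in\Theta$ let
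\[
\Sigma_B(p)\triangleq\sum_{s\in\N^B}\Big(\int_Y\prod_{v\in B}(1-G_v)^{s_v}\dd\eta_p\Big)^a,\qquad\N=\{0,1,\dots\},
\]
so that $\Sigma_\emptyset=L^a$.
\begin{lemma}\label{lem:reduction}
$Z(m,r)$ is finite if and only if $\Sigma_B$ is locally integrable for every critical $B$.
\end{lemma}
\begin{proof}
For $x=p+\sum_{v\in B}s_vv$, the definitions give
\begin{equation}\label{eq:shift}
e^{-\varphi(x)}=e^{-\inner rp}\,e^{-\sum_vs_v\rho(v)}\Big(\int_Y\prod_{v\in B}(1-G_v)^{s_v}\dd\eta_p\Big)^a.
\end{equation}
Let $B$ be critical and $P\subset\Theta$ bounded. The sets $P+\sum_vs_vv$, $s\in\N^B$, lie in $\Theta$, and they have bounded overlap because $B$ is independent. Thus $Z<\infty$ implies $\int_P\Sigma_B<\infty$.

For the converse, write $\bar\Theta=P_0+C$ with $P_0$ a polytope. By Carath\'eodory's theorem, any $x\in\Theta$ equals $p_0+\sum_{v\in B}t_vv$ with $p_0\in P_0$, $B\subset V$ independent and all $t_v>0$. Put $s_v=\lceil t_v\rceil-1$ and $p=x-\sum_vs_vv$. Each $\ell_i(x)>0$ is the sum of $\ell_i(p_0)\geq0$ and of non-negative multiples of the $t_v$. It stays positive when each $t_v$ is replaced by $t_v-s_v\in(0,1]$. Hence $p$ lies in a fixed bounded open set $P\subset\Theta$.

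Therefore $Z$ is at most the sum, over independent $B\subset V$ and $s\in\N^B$, of the integral of~\eqref{eq:shift} over $p\in P$. For each $v$ with $\rho(v)>0$, bound $1-G_v$ by $1$ and sum the geometric series in $s_v$. What remains is at most a constant times $\sum_{B\text{ critical}}\int_P\Sigma_B$.
\end{proof}

The next lemma is a multivariate analogue of the dyadic estimates for power series with positive coefficients in~\cite{MP}. For $j\in\N^B$, let $|j|=\sum_vj_v$ and
\[
Q_j\triangleq\{y\mid\forall v\in B\ \ 2^{-j_v-1}<G_v(y)\leq2^{-j_v}\},\qquad Q_j^*\triangleq\{y\mid\forall v\in B\ \ G_v(y)\leq2^{-j_v}\}.
\]
\begin{lemma}\label{lem:dyadic}
Uniformly in $p\in\Theta$, we have $\Sigma_B(p)\asymp\sum_j2^{|j|}\eta_p(Q_j)^a\asymp\sum_j2^{|j|}\eta_p(Q_j^*)^a$.
\end{lemma}
\begin{proof}
The $Q_j$ partition $Y$ up to a null set. By subadditivity,
\[
\Sigma_B(p)\leq\sum_j\eta_p(Q_j)^a\prod_{v\in B}\sum_{s\geq0}\exp(-as2^{-j_v-1})\lesssim\sum_j2^{|j|}\eta_p(Q_j)^a\leq\sum_j2^{|j|}\eta_p(Q^*_j)^a.
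\]
For the reverse inequality, split $\N$ into the blocks $N_0=\{0\}$ and $N_k=\N\cap[2^{k-1},2^k)$, $k\geq1$. The block $N_k$ has at least $2^{k-1}$ elements, and $(1-G)^s\geq1/4$ when $s\in N_k$ and $0\leq G\leq2^{-k}$. So the terms of $\Sigma_B(p)$ with $s\in\prod_vN_{j_v}$ add up to $\gtrsim2^{|j|}\eta_p(Q_j^*)^a$.
\end{proof}

In a chart these sums can be estimated uniformly up to their poles. This is the source of the rank in~\eqref{eq:rank}.
\begin{lemma}\label{lem:lattice}
Let $A$ be a real $b\times q$ matrix. For $\lambda\in\R^q$ and $j\in\mathbb{Z}^b$ put
\[
\mu_j\triangleq\int_{t\in\R_+^q,\ At\in j+[0,1)^b}2^{-\inner\lambda t}\dd t,\qquad S(\lambda)\triangleq\sum_j\mu_j^a.
\]
If some $\lambda_i\leq0$, then $S(\lambda)=\infty$. Otherwise, with constants depending only on $A$ and $a$,
\[
S(\lambda)\asymp\max_J\ \prod_{i\in J}\lambda_i^{-1}\prod_{i\notin J}\lambda_i^{-a},
\]
where $J$ ranges over the sets of indices of linearly independent columns of $A$, the empty set included.
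\end{lemma}
\begin{proof}
The first assertion follows from $S(\lambda)\geq(\sum_j\mu_j)^a$. Now let $\lambda>0$, $\Lambda=\prod_i\lambda_i^{-1}$ and $W=\max_J\prod_{i\in J}\lambda_i^{-1}$. We must show that $S(\lambda)\asymp\Lambda^aW^{1-a}$.

For the lower bound, take $J$ attaining $W$. When the $t_i$ with $i\notin J$ are fixed, the condition $At\in j+[0,1)^b$ confines $(t_i)_{i\in J}$ to a set of bounded volume. Hence $\mu_j\lesssim\prod_{i\notin J}\lambda_i^{-1}=\Lambda/W$. Since $\sum_j\mu_j\asymp\Lambda$,
\[
S(\lambda)\geq(\sup_j\mu_j)^{a-1}\sum_j\mu_j\gtrsim\Lambda^aW^{1-a}.
\]
For the upper bound, tile $\R_+^q$ by the boxes $R_k=\prod_i[k_i/\lambda_i,(k_i+1)/\lambda_i)$, $k\in\N^q$. The mass of $R_k$ is at most $2^{-|k|}\Lambda$. The number of cubes $j+[0,1)^b$ which meet $AR_k$ is at most the volume of the zonotope $A\bar R_k+[-1,1]^b$. Its generators are the columns $A_i/\lambda_i$ and twice the coordinate vectors, and its volume is the sum of the absolute determinants of all choices of $b$ generators. A non-zero determinant uses independent columns of $A$, so the volume is $\lesssim W$. By concavity, a mass $\mu$ shared among at most $N$ cubes gives a sum of $a$-th powers at most $N^{1-a}\mu^a$. Subadditivity now yields $S(\lambda)\lesssim\sum_kW^{1-a}(2^{-|k|}\Lambda)^a\lesssim\Lambda^aW^{1-a}$.
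\end{proof}

\begin{lemma}\label{lem:final}
$Z(m,r)$ is finite if $a>\beta$ and infinite if $a<\beta$. If $a=\beta$, it is finite if and only if (R) holds.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:reduction}. For $B=\emptyset$, the function $\Sigma_B=L^a$ is locally integrable and the requirements of (R) hold, because $a<\alpha$. Fix a non-empty critical $B$, let $p\in\Theta$ be bounded, and put $\tilde\eta_p=\prod_{v\in B}G_v^{-1/a}\,\eta_p$. On $Q_j$ the new factor is $\asymp2^{|j|/a}$, so Lemma~\ref{lem:dyadic} gives
\[
\Sigma_B(p)\asymp\sum_j\tilde\eta_p(Q_j)^a\asymp\sum_{\text{charts}}\sum_j(\pi^*\tilde\eta_p)(\pi^{-1}Q_j)^a.
\]
In a chart, set $u_i=2^{-t_i}$ and $A=(M_{vi})_{v\in B,\,i\leq q}$. With the $\lambda_i$ of Theorem~\ref{thm:main},
\[
\pi^*\tilde\eta_p\asymp2^{-\inner{\lambda(p)}t}\dd t\dd z,\qquad-\log_2G_v=(At)_v+O(1).
\]
Compare the partition of the chart into the sets $\pi^{-1}Q_j$ with its partition into the sets $\{At\in j+[0,1)^B\}$. Each cell of either one meets a bounded number of cells of the other. By subadditivity, the two sums of $a$-th powers of the masses of the cells are comparable. Therefore
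\[
\Sigma_B(p)\asymp\sum_{\text{charts}}S(\lambda(p)).
\]
If an affine function $\lambda_i$ is not positive throughout $\Theta$, it is $\leq0$ on a non-empty open subset, and there $\Sigma_B=\infty$. If all are positive, Lemmas~\ref{lem:lattice} and~\ref{lem:poly} show that $\Sigma_B$ is locally integrable if and only if
\[
a|I|+(1-a)|I\cap J|<\codim E
\]
for every chart, every face $E$ and every independent set $J$ of columns of $A$. The maximum of $|I\cap J|$ over $J$ is the rank in~\eqref{eq:rank}. So $Z$ is finite if and only if, for all charts and critical sets, the $\lambda_i$ are positive on $\Theta$ and~\eqref{eq:rank} holds for all faces. It remains to compare $a$ with $\beta$.
\begin{itemize}
\item If $a<\beta$, some $\lambda_i$ takes negative values on $\Theta$, so $Z=\infty$.
\item If $a>\beta$, then $\inf_\Theta\lambda_i>0$ when the $i$-th column of $A$ is non-zero, and $\lambda_i=\ell_i$ otherwise. The rank in~\eqref{eq:rank} is then $0$, and $a|I|\leq a\kappa(E)<\codim E$. So $Z<\infty$.
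\item If $a=\beta$, each $\lambda_i$ is non-negative on the open set $\Theta$, hence positive there unless it is identically zero. The criterion is then (R).\qedhere
\end{itemize}
\end{proof}

\section{Characterisation in three families}\label{sec:examples}
In examples, $\alpha$ is read off the poles of $L$, and Lemmas~\ref{lem:reduction} and~\ref{lem:dyadic} often decide the boundary cases without explicit charts for the $G_v$. In particular, taking $B=\{v\}$ in these lemmas shows that a prior with $m<0$ and $\rho(v)=0$ is improper if, for each $p$ in some non-empty open subset of $\Theta$,
\begin{equation}\label{eq:test}
\liminf_{\varepsilon\to0}\ \varepsilon^{-1/a}\,\eta_p(G_v\leq\varepsilon)>0.
\end{equation}

The \emph{matrix Dirichlet} family lives on the $K$-tuples ($K\geq2$) of real positive definite $d\times d$ matrices $y_k$ whose sum is the identity. It has $f_k=\det y_k$ and $w=\prod_kf_k^{-1}$. With $\delta=(d-1)/2$ and $\Gamma_d(z)=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma(z-j/2)$, one has~\cite{GN}
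\[
\Theta=(0,\infty)^K,\qquad L(x)=\frac{\prod_k\Gamma_d(x_k+\delta)}{\Gamma_d(\sum_kx_k+K\delta)},\qquad\int_{y\succ0}e^{-\tr y}(\det y)^{s-1}\dd y=\Gamma_d(s+\delta)\quad(s>0).
\]
\begin{theorem}\label{thm:matrix}
Let $D=(K-1)d(d-1)/2$. The conjugate prior of the matrix Dirichlet family is proper if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $m>0$ and $\sum_ke^{-r_k/(md)}<1$;
\item[(b)] $-1<m\leq0$ and $r>0$;
\item[(c)] $-1<m<0$ and $r\geq0$, and either $|m|D>1$, or $|m|D=1$ and $(K-1)(1+m)>1$.
\end{enumerate}
\end{theorem}
For $d=1$, case (c) is empty and we obtain~\eqref{eq:andreoli}. For $d=2$ and $r=0$, the proper shapes form the interval $(-1,-\frac12)$ when $K=3$ and the interval $(-1,-\frac13]$ when $K=4$.
\begin{proof}
Here $C=\R_+^K$ and $V$ is the standard basis. Minkowski's determinant inequality gives $\sum_k(\det y_k)^{1/d}\leq1$, with equality for scalar matrices. Hence $h(v)=d\sum_kv_k\log v_k$ for probability vectors $v$. When $m>0$, the minimum of $\rho$ over these vectors is $-md\log\sum_ke^{-r_k/(md)}$, which gives (a).

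Next, $\rho(e_k)=r_k$. For bounded $x$ we have $L(x)\lesssim\prod_kx_k^{-1}$, so $\kappa(E)\leq\codim E$ and $\alpha=1$. By Theorem~\ref{thm:main}, it only remains to treat $-1<m<0$ and $r\geq0$ with some $r_k=0$.

We have $G_k=1-\det y_k$. If $G_k\leq1/4$, then $G_l\geq3/4$ for all $l\neq k$. Choosing $j_0$ with $2^{-j_0}\leq1/(4d)$, we get from Lemma~\ref{lem:dyadic}
\[
\Sigma_B(p)\asymp L(p)^a+\sum_{e_k\in B}\ \sum_{j\geq j_0}2^j\eta_p(G_k\leq2^{-j})^a.
\]
Fix $k$, and let $t=\sum_{l\neq k}\tr y_l$ and $z=\sum_{l\neq k}p_l$. Looking at the eigenvalues of $y_k$ gives $t/d\leq G_k\leq t$. On $\{t\leq1/2\}$ we have $\det y_k\asymp1$, and the $y_l$, $l\neq k$, are subject to no further constraint than being positive definite. By homogeneity, the integral of $\prod_{l\neq k}(\det y_l)^{p_l-1}$ over $\{t\leq\varepsilon\}$ is $c\,\varepsilon^{D+dz}$. Integrating $e^{-t}$ over the whole product of cones shows that $c\,\Gamma(1+D+dz)=\prod_{l\neq k}\Gamma_d(p_l+\delta)$. Hence, for bounded $p$,
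\[
\sum_{j\geq j_0}2^j\eta_p(G_k\leq2^{-j})^a\asymp\prod_{l\neq k}p_l^{-a}\sum_{j\geq j_0}2^{-j(aD+adz-1)}.
\]
This is infinite for small $z$ if $aD<1$, and locally integrable if $aD>1$. If $aD=1$, it is $\asymp z^{-1}\prod_{l\neq k}p_l^{-a}$, which by Lemma~\ref{lem:poly} is locally integrable if and only if $1+a(K-1)<K-1$.
\end{proof}

The \emph{hyperdirichlet} family~\cite{Han} lives on the simplex with $N\geq2$ parts. It has $w=\prod_iy_i^{-1}$ and one function $y_S=\sum_{i\in S}y_i$ for each non-empty proper subset $S$ of $\{1,\dots,N\}$. Below, $S$ and $A$ range over these subsets. No formula for $L$ is needed.
\begin{theorem}
For $m\leq0$, the conjugate prior of the hyperdirichlet family is proper if and only if $m>-1$ and $\sum_{S\supseteq A}(-1)^{|S\setminus A|}r_S>0$ for every $A$.
\end{theorem}
\begin{proof}
Use Hepp's sectors $y_{\sigma(1)}<\dots<y_{\sigma(N)}$~\cite{Hep}, with coordinates $u_i=y_{\sigma(i)}/y_{\sigma(i+1)}$. We have $y_S\asymp\max_{i\in S}y_i$ and $w\dd y=\prod_i\mathrm{d}u_i/u_i$. So~\eqref{eq:chart} holds with $\ell_i=\xi_{\{\sigma(1),\dots,\sigma(i)\}}$, where $\xi_A=\sum_{S\subseteq A}x_S$. By M\"obius inversion, the $\xi_A$ are the coordinates of $x$ in the basis $v_A=\sum_{S\supseteq A}(-1)^{|S\setminus A|}e_S$. Hence $\Theta=\{\xi>0\}$, $V=\{v_A\}$ and $\alpha=1$. The functions $f^{v_A}$ are the $u$-variables of the permutohedron (see~\cite{HLRZ}). Frullani's integral gives, for any $j\notin A$,
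\[
0<-\log f^{v_A}=\int_0^\infty e^{-ty_A}\prod_{i\notin A}(1-e^{-ty_i})\frac{\mathrm{d}t}t\leq\frac{y_j}{y_A}.
\]
Thus $h(v_A)=0$, $\rho(v_A)=\inner r{v_A}$ and $G_{v_A}\leq y_j/y_A$. Keeping the coordinates other than $y_j$ away from $0$, we find $\eta_p(G_{v_A}\leq\varepsilon)\geq c_p\varepsilon^{p_{\{j\}}}$ with $c_p>0$. So~\eqref{eq:test} holds when $p_{\{j\}}<1/a$, which excludes $\rho(v_A)=0$. Theorem~\ref{thm:main} gives the rest.
\end{proof}

The \emph{Selberg} family lives on $0<y_1<\dots<y_n<1$, with $n\geq2$. It has $f_1=\prod_iy_i$, $f_2=\prod_i(1-y_i)$, $f_3=\prod_{i<j}(y_j-y_i)^2$ and $w=1/(f_1f_2)$. Selberg's formula~\cite{FW} states that
\[
n!\,L(x)=\prod_{j=0}^{n-1}\frac{\Gamma(x_1+jx_3)\,\Gamma(x_2+jx_3)\,\Gamma(1+(j+1)x_3)}{\Gamma(x_1+x_2+(n+j-1)x_3)\,\Gamma(1+x_3)},
\]
and $\Theta$ is the set where all the arguments in the numerator are positive.
\begin{theorem}
For $m\leq0$, the conjugate prior of the Selberg family is proper if and only if $m>-2/n$, $r_1>0$, $r_2>0$ and $r_3+m\log\sup f_3>0$.
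\end{theorem}
\begin{proof}
Here $C=\R_+^3$ and $h(e_1)=h(e_2)=0$. The arguments in the numerator vanish on distinct hyperplanes, so $\kappa=1$ on facets. The other faces have $\codim E/\kappa(E)\geq2/n$, with equality on the edge $x_1=x_3=0$. Hence $\alpha=2/n$. It remains to check~\eqref{eq:test} when $a<2/n$, and we do so for $p$ with small positive coordinates. Constants may depend on $p$.

The set $\{1-y_1\leq\varepsilon/n\}$ is contained in $\{G_{e_1}\leq\varepsilon\}$ and has mass $\asymp\varepsilon^{np_2+n(n-1)p_3}$ by scaling. This settles $e_1$, and $e_2$ is symmetric. On $\bar Y$, the function $f_3$ attains its maximum at a point $y^*$ with distinct coordinates, $y_1^*=0$ and $y_n^*=1$. Its partial derivatives in the other coordinates vanish there, so $G_{e_3}\lesssim y_1+(1-y_n)+\sum_{1<i<n}(y_i-y_i^*)^2$. Thus $\eta_p(G_{e_3}\leq\varepsilon)\gtrsim\varepsilon^{p_1+p_2+(n-2)/2}$, and the exponent is less than $n/2<1/a$.
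\end{proof}

\section{Size of the normalising constant}
We return to the Dirichlet family, where $L=\Beta$, and make~\eqref{eq:andreoli} quantitative over the whole range of proper rates. The case $m=0$ is trivial, as $Z(0,r)=\prod_kr_k^{-1}$. Let $\log_+=\max(\log,0)$ and
\[
\psi(z)\triangleq\frac1{\log(e/z)}\quad(0<z\leq1),\qquad\psi(z)\triangleq\sqrt z\quad(z\geq1).
\]
\begin{theorem}\label{thm:size}
Let $m,r$ satisfy~\eqref{eq:andreoli}, with the coordinates ordered so that $r_1=\min_kr_k$. For $m>0$ put $\tau_k=e^{-r_k/m}$ and $T=\sum_k\tau_k$. Then, with constants depending only on $m$ and $K$,
\[
Z(m,r)\asymp
\begin{cases}
\displaystyle\frac1{r_1}\prod_{k\geq2}\Big(1+r_k+\log_+\frac1{r_1}\Big)^{-1-m}&\text{if }-1<m<0,\\[3ex]
\displaystyle\frac1{\log(1/T)}\prod_{k\geq2}\psi\Big(\frac{\tau_k}{1-T}\Big)^{1+m}&\text{if }m>0.
\end{cases}
\]
\end{theorem}
For instance, $Z(m,r)$ grows like $(1-T)^{-1-(K-1)(1+m)/2}$ near a fixed point of the boundary $T=1$. The two cases are proved separately.

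\subsection{The case $-1<m<0$}
\begin{proof}
Put $\Lambda_k=1+r_k+\log_+(1/r_1)$. We use $\Gamma(t)\asymp1/t$ for $0<t\leq K$, and $\Gamma(s)/\Gamma(s+t)\asymp s^{-t}$ for $s\geq1$ and $0\leq t\leq K$. They give
\begin{equation}\label{eq:beta}
\Beta(x)\asymp\prod_{k\geq2}x_k^{-1}e^{-x_k\log_+x_1}\qquad\text{when }x_k\leq\min(1,x_1)\text{ for all }k\geq2.
\end{equation}
This applies on the box $1\leq r_1x_1\leq2$, $x_k\leq1/\Lambda_k$ ($k\geq2$), where the integrand of $Z$ is therefore $\asymp\prod_{k\geq2}x_k^{-a}$. Integrating gives $Z\gtrsim r_1^{-1}\prod_{k\geq2}\Lambda_k^{a-1}$.

For the upper bound, exchanging $x_1$ with the largest coordinate of $x$ preserves $\Beta(x)$ and does not increase $\inner rx$. So, at the cost of a factor $K$, we may assume that $s=x_1$ is the largest coordinate. Since the two-variable Beta function decreases in each argument,
\[
\Beta(x)=\prod_{k\geq2}\Beta(x_1+\dots+x_{k-1},x_k)\leq\prod_{k\geq2}\Beta(s,x_k).
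\]
For $t\leq\min(1,s)$ we estimate $\Beta(s,t)$ by~\eqref{eq:beta}. For $1\leq t\leq s$ we have $\Beta(s,t)\leq\Beta(s,1)=1/s$ and $\Beta(s,t)\leq\Beta(t,t)\leq4^{1-t}$, so $\Beta(s,t)\leq s^{-1/2}2^{1-t}$. Hence
\[
\int_0^s\Beta(s,t)^ae^{-r_kt}\dd t\lesssim\int_0^1t^{-a}e^{-t(r_k+a\log_+s)}\dd t+e^{-r_k-\frac a2\log_+s}\lesssim(1+r_k+\log_+s)^{a-1}.
\]
With $\sigma=r_1s$ we have $\Lambda_k\leq(1+r_k+\log_+s)(1+\log_+\frac1\sigma)$. Therefore
\[
Z\lesssim\frac1{r_1}\prod_{k\geq2}\Lambda_k^{a-1}\int_0^\infty e^{-\sigma}\Big(1+\log_+\frac1\sigma\Big)^{(K-1)(1-a)}\dd\sigma,
\]
and the last integral is finite.
\end{proof}

\subsection{The case $0<m$}
\begin{proof}
We reduce $Z$ to a one-dimensional integral by means of two estimates, valid for all $z,s>0$:
\begin{equation}\label{eq:two}
\int_0^\infty\Big(\frac{z^x}{\Gamma(x)}\Big)^m\dd x\asymp e^{mz}\psi(z)^{1+m},\qquad\qquad\int_0^\infty u^{ms}e^{-mu}\psi(u)^{1-m}\frac{\mathrm{d}u}u\asymp\Gamma(s)^m.
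\end{equation}
All four expressions are positive and continuous, so it suffices to compare them at $0$ and at $\infty$.
\begin{itemize}
\item As $z\to0$, the first integral is $\asymp(\log\frac1z)^{-1-m}$, because $\Gamma(x)^{-m}$ is bounded and is $\sim x^m$ at $0$. As $z\to\infty$, the range $x\leq1$ contributes $O(z^m)$. For $x=zt\geq1$, Stirling's formula gives $z^x/\Gamma(x)\asymp\sqrt{zt}\,e^{z(t-t\log t)}$. Laplace's method at $t=1$ then gives the order $e^{mz}z^{(1+m)/2}$.
\item As $s\to0$, the range $u\geq1$ of the second integral stays bounded, and the range $u\leq1$ equals $\int_0^\infty e^{-msl}(1+l)^{m-1}\dd l\asymp s^{-m}$. As $s\to\infty$, the integral is $m^{-ms-c}\Gamma(ms+c)+O(1)$ with $c=(1-m)/2$. This is $\asymp s^{ms-m/2}e^{-ms}\asymp\Gamma(s)^m$.
\end{itemize}
The integrand of $Z$ is $\Gamma(\sum_kx_k)^m\prod_k(\tau_k^{x_k}/\Gamma(x_k))^m$. Apply the second estimate of~\eqref{eq:two} with $s=\sum_kx_k$, then Tonelli's theorem, then the first estimate with $z=u\tau_k$. Writing $\varepsilon=1-T$, we obtain
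\begin{equation}\label{eq:single}
Z\asymp\int_0^\infty e^{-m\varepsilon u}\,\psi(u)^{1-m}\prod_k\psi(u\tau_k)^{1+m}\frac{\mathrm{d}u}u.
\end{equation}
Note that $\psi(z)\leq\psi(tz)\leq t\psi(z)$ for $t\geq1$, since $0\leq z\psi'(z)/\psi(z)\leq1$.

Suppose first that $T\geq1/2$. Then $\tau_1\asymp1$ and $\varepsilon\asymp\log(1/T)$. With $\Pi(u)=\prod_{k\geq2}\psi(u\tau_k)^{1+m}$, the integrand of~\eqref{eq:single} is $\asymp e^{-m\varepsilon u}\Pi(u)\psi(u)^2/u$. The range $u\leq1$ contributes $\lesssim\Pi(1)\leq\Pi(1/\varepsilon)$. On $u\geq1$ we have $\psi(u)^2/u=1$, and the contribution is $\asymp\varepsilon^{-1}\Pi(1/\varepsilon)$. Indeed, the lower bound comes from $1\leq\varepsilon u\leq2$, and the upper bound from $\Pi(u)\leq(1+\varepsilon u)^{(K-1)(1+m)}\Pi(1/\varepsilon)$. This is the required order.

Suppose now that $T<1/2$, and let $b_k=r_k/m>\log2$. Then $\log(1/T)\asymp b_1$ and $\psi(\tau_k/\varepsilon)\asymp1/b_k$, so we must show that $Z\asymp b_1^{-1}\prod_{k\geq2}b_k^{-1-m}$. On $u\geq1$ we have $\psi(u\tau_k)\leq u/b_k$, so this range contributes $\lesssim\prod_kb_k^{-1-m}$, which is within the bound. With $l=\log(e/u)$, the range $u\leq1$ is comparable to
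\[
\int_1^\infty l^{m-1}\prod_k(l+b_k)^{-1-m}\dd l.
\]
Restricting to $2b_1\leq l\leq3b_1$ gives the lower bound. The upper bound follows from $l+b_k\geq b_k$ for $k\geq2$, together with $\int_0^\infty l^{m-1}(l+b_1)^{-1-m}\dd l=1/(mb_1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} J.-M. Andreoli. A conjugate prior for the Dirichlet distribution. arXiv:1811.05266, 2018.
\bibitem{Ati} M. F. Atiyah. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.} 23 (1970), 145--150.
\bibitem{CM} R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. \emph{J. Funct. Anal.} 264 (2013). arXiv:1209.3439.
\bibitem{DY} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. \emph{Ann. Statist.} 7 (1979), 269--281.
\bibitem{FW} P. J. Forrester and S. O. Warnaar. The importance of the Selberg integral. \emph{Bull. Amer. Math. Soc.} 45 (2008), 489--534.
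\bibitem{ToT} \emph{Fully Bayesian approaches to topics over time}. arXiv:2504.15220, 2025.
\bibitem{GN} A. K. Gupta and D. K. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.
\bibitem{Han} R. K. S. Hankin. A generalization of the Dirichlet distribution. \emph{J. Stat. Softw.} 33(11) (2010).
\bibitem{HLRZ} S. He, Z. Li, P. Raman and C. Zhang. Stringy canonical forms and binary geometries from associahedra, cyclohedra and generalized permutohedra. \emph{J. High Energy Phys.} 10 (2020), 054.
\bibitem{Hep} K. Hepp. Proof of the Bogoliubov--Parasiuk theorem on renormalization. \emph{Comm. Math. Phys.} 2 (1966), 301--326.
\bibitem{MP} M. Mateljevi\'c and M. Pavlovi\'c. $L^p$-behavior of power series with positive coefficients and Hardy spaces. \emph{Proc. Amer. Math. Soc.} 87 (1983), 309--316.
\bibitem{Tho} K. Thommen. A closed-form approximation to the conjugate prior of the Dirichlet and beta distributions. arXiv:2107.03183, 2021.
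\bibitem{Wat} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\end{thebibliography}
\end{document}
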